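# FLIP PROBABILITIES FOR RANDOM PROJECTIONS OF ORIENTED SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two oriented $p$-dimensional subspaces of $\mathbb R^d$ have a dot product, namely the determinant of the matrix of dot products of their orthonormal bases, and its sign tells whether their orientations agree. We find the exact probability that a Gaussian random projection to dimension $k\ge p$ reverses this sign. For principal angles $\theta_1,\dots,\theta_p<\pi/2$, it is half the proportion of the sphere $\mathbb S^k$ on which $\sum_{i\le p}x_i^2\sec^2\theta_i>1$. The case $p=1$ is the spherical cap formula of Durrant and Kabán.

The dot product $\cos\theta=\prod_i\cos\theta_i$ can be exponentially small in $p$, yet the critical projection dimension is only the sum $\sum_i\sec^2\theta_i$. The transition is sharp when every term is small compared with the sum. For $k>p$, the worst pair with a given $\theta$ flips exactly as often as two $\theta$-separated vectors projected to dimension $k-p+1$. For $k=p+1$, every pair flips with probability $(1-\cos\theta)/2$. We also obtain the exact probability for uniformly random orthogonal projections, and an upper bound for independent centred entries of equal variance and kurtosis at most 3.

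*Mathematics Subject Classification.* Primary 60D05; Secondary 15B52.

*Key words and phrases.* Random projection, principal angles, orientation, random determinants.

## 1. Statement of Theorem and Proof

**Theorem 1** (Flip Probability for Subspaces). *Let $1\le p\le k<d$. Let $U,V\in\mathcal M_{d\times p}$ have orthonormal columns, with $\det(U^TV)=\cos\theta$ and $\theta\in[0,\pi/2)$. Let $\theta_1\ge\dots\ge\theta_p$ be the principal angles between their column spaces, and put*
$$n=k-p+1,\qquad \kappa=\sum_{i=1}^p\sec^2\theta_i .$$
*Let $R\in\mathcal M_{k\times d}$ have independent $\mathcal N(0,1/d)$ entries, and define the flip probability*
$$F_k=\Pr\big[\det\big((RU)^TRV\big)<0\big].$$

**(1)** *With $z_1,\dots,z_p$ standard normal and $\chi^2_n$ chi-squared, all independent,*
$$F_k=F_k(\theta_1,\dots,\theta_p)=\frac12\Pr\Big[\sum_{i=1}^p z_i^2\tan^2\theta_i>\chi^2_n\Big].\tag{1.1}$$

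**(2)** *If $\sigma_k$ is the uniform probability measure on the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$, then*
$$F_k=\frac12\,\sigma_k\Big\{x:\ \sum_{i=1}^p\frac{x_i^2}{\cos^2\theta_i}>1\Big\}.\tag{1.2}$$
*In particular, $F_{p+1}=(1-\cos\theta)/2$.*

**(3)** *$F_k$ is non-increasing in $k$ and non-decreasing in each $\theta_i$. Put*
$$\eta=\exp\Big(-\frac{(k+1-\kappa)^2\cos^2\theta_1}{4\max(k+1,\kappa)}\Big).$$
*Then*
$$F_k\le\frac\eta2\quad\text{if }k+1\ge\kappa,\qquad\quad \frac{1-\eta}2\le F_k\le\frac12\quad\text{if }k+1\le\kappa .\tag{1.3}$$

**(4)** *Define $\bar\theta\in[0,\pi/2)$ by $\cos^p\bar\theta=\cos\theta$, and let*
$$f_n(\theta)=\frac{\int_0^\theta\sin^{n-1}\phi\,d\phi}{\int_0^\pi\sin^{n-1}\phi\,d\phi}$$
*be the flip probability for $\theta$-separated vectors projected to dimension $n$. For $k>p$,*
$$F_k(\bar\theta,\dots,\bar\theta)\le F_k(\theta_1,\dots,\theta_p)\le F_k(\theta,0,\dots,0)=f_{k-p+1}(\theta).\tag{1.4}$$
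*For $k=p$ both inequalities are reversed.*

**(5)** *Two other choices of $R$ behave as follows.*

*(a) Suppose that the rows of $R$ are an orthonormal basis of a uniformly random $k$-dimensional subspace. Then*
$$\Pr\big[\det\big((RU)^TRV\big)<0\big]=\frac12\Pr\Big[\chi^2_{d-k}\sum_{i=1}^{\min(p,\,d-p)}\omega_i^2\tan^2\theta_i>\chi^2_n\Big]\le F_k,\tag{1.5}$$
*where $\omega$ is uniform on $\mathbb S^{d-p-1}$, and $\omega$ and the two chi-squared variables are independent.*

*(b) Suppose that the entries of $R$ are independent, with mean zero, common variance $v>0$ and fourth moments at most $3v^2$. Then*
$$\Pr\big[\det\big((RU)^TRV\big)\le0\big]\le\frac{\kappa+p}{k+1}\le\frac{2\kappa}{k+1}.\tag{1.6}$$

### 1.1. Outline of proof and preliminaries

Durrant and Kabán [6] found the probability that a Gaussian random projection changes the sign of the dot product of two vectors. Only the oriented lines through the vectors matter, so one can ask the same question of oriented planes and of subspaces of any dimension.

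The columns $u_1,\dots,u_p$ of $U$ define a unit $p$-vector $u_1\wedge\dots\wedge u_p$, and likewise for $V$. The dot product of these $p$-vectors is $\det(U^TV)$, so $\theta$ is the angle between them. The dot product is positive exactly when orthogonal projection of one subspace onto the other preserves orientation. A flip means that this holds before $R$ is applied, while afterwards the projection reverses orientation.

For $p=1$ the projected dot product is a quadratic form in $R$, which is diagonalised in [6]. In general it is a polynomial of degree $2p$, and we proceed differently. We reduce it to $\det(I+T)$ for a random matrix $T$ with a rotational symmetry, and write the sign of this determinant as an integral over a sphere. Averaging over reflections turns the integrand into the flux density of a point charge. Gauss's law then evaluates the integral.

We first put the pair in a normal form. The singular values of $U^TV$ are the numbers $\cos\theta_i$ [4], so $\cos\theta=\prod_i\cos\theta_i$ and every $\theta_i<\pi/2$. Choose orthogonal $O_1,O_2$ with
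$$O_1^TU^TVO_2=C:=\operatorname{diag}(\cos\theta_i).$$
Then $\det O_1\det O_2=1$, so replacing $U,V$ by $UO_1,VO_2$ leaves $\det((RU)^TRV)$ unchanged. We may therefore assume that $U^TV=C$. With $H=VC^{-1}-U$ and $t_i=\tan^2\theta_i$, we have
$$V=(U+H)C,\qquad U^TH=0,\qquad H^TH=\operatorname{diag}(t_i).\tag{1.7}$$
The columns of $H$ are orthogonal and lie in a space of dimension $d-p$. Hence at most $\min(p,d-p)$ of the angles are non-zero.

Rescaling $R$ does not affect flips. Whenever the entries are independent, we take them to have variance 1.

Ties have probability zero in the Gaussian case. Indeed, $\det(U^TR^TRV)$ is a polynomial in $R$, and it is non-zero when $R^TR=UU^T$. The same holds in part 5(a). There $R^TR$ has the law of $G^T(GG^T)^{-1}G$ for a Gaussian $k\times d$ matrix $G$. The determinant is thus a rational function of $G$, and it is non-zero when $G$ has rank $k$ and its row space contains $u_1,\dots,u_p$. In both cases it follows that $RU$ has rank $p$ almost surely.

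The main step is the following lemma.

**Lemma 2.** *Let $T$ be a random real $p\times p$ matrix such that $TQ$ has the same law as $T$ for every orthogonal $Q$. Suppose that almost surely $\det(I+T)\ne0$ and $\|Te_1\|\ne1$. Then*
$$\Pr[\det(I+T)<0]=\tfrac12\Pr[\|Te_1\|>1].$$

*Proof.* For an invertible matrix $B$, the ellipsoid $\{x:\|Bx\|\le1\}$ has radial function $1/\|Bu\|$, and its volume is $1/|\det B|$ times that of the unit ball. Computing this volume in polar coordinates gives
$$\operatorname{sgn}\det B=\int_{\mathbb S^{p-1}}\frac{\det B}{\|Bu\|^p}\,d\sigma_{p-1}(u).\tag{1.8}$$
The absolute value of the integrand has integral 1. Taking $B=I+T$, Fubini's theorem gives
$$\mathrm E\operatorname{sgn}\det(I+T)=\int \mathrm E X_u\,d\sigma_{p-1}(u),\qquad X_u=\frac{\det(I+T)}{\|u+Tu\|^p},$$
and also $\int\mathrm E|X_u|\,d\sigma_{p-1}(u)=1$.

Fix $u$ with $\mathrm E|X_u|<\infty$, and extend it to an orthonormal basis $u,b_2,\dots,b_p$. For signs $\varepsilon_2,\dots,\varepsilon_p$, let $Q_\varepsilon$ fix $u$ and send $b_j$ to $\varepsilon_jb_j$. Replacing $T$ by $TQ_\varepsilon$ changes neither the law of $X_u$ nor its denominator. In this basis, the columns of $I+TQ_\varepsilon$ are
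$$u+Tu,\quad b_2+\varepsilon_2Tb_2,\quad\dots,\quad b_p+\varepsilon_pTb_p .$$
The determinant is linear in each column. Its average over all choices of signs is therefore the determinant with columns $u+Tu,b_2,\dots,b_p$, which is $u^T(u+Tu)$.

By invariance, $Tu$ has the same law as $\xi=Te_1$. Hence
$$\mathrm EX_u=\mathrm E\,\frac{u^T(u+\xi)}{\|u+\xi\|^p},\qquad \mathrm E\,\frac{|u^T(u+\xi)|}{\|u+\xi\|^p}\le \mathrm E|X_u| .$$
The inequality justifies a second use of Fubini's theorem:
$$\mathrm E\operatorname{sgn}\det(I+T)=\mathrm E\int\frac{u^T(u+\xi)}{\|u+\xi\|^p}\,d\sigma_{p-1}(u).$$

The inner integral is the flux of the field $x\mapsto(x+\xi)/\|x+\xi\|^p$ through the unit sphere, divided by the area of that sphere. By Gauss's law it equals 1 when $\|\xi\|<1$ and 0 when $\|\xi\|>1$. For $p=1$ it is $\frac12(\operatorname{sgn}(1+\xi)+\operatorname{sgn}(1-\xi))$, which takes the same values. Thus
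$$1-2\Pr[\det(I+T)<0]=\Pr[\|\xi\|<1],$$
as required. □

### 1.2. Proof of Theorem 1

*Proof of part 1.* Put
$$A=RU,\qquad T=(RH)^TA(A^TA)^{-1}.$$
By (1.7), $(RV)^TRU=C(I+T)A^TA$. Since $\det C$ and $\det(A^TA)$ are positive, a flip occurs exactly when $\det(I+T)<0$.

Let $Q$ be a $p\times p$ orthogonal matrix. Then $O=UQU^T+I-UU^T$ is orthogonal, with $OU=UQ$ and $OH=H$. Replacing $R$ by $RO$ replaces $A$ by $AQ$ and $T$ by $TQ$. Now $T$ depends on $R$ only through $R^TR$, whose law is unchanged by this replacement. So $T$ has the invariance required in Lemma 2.

It remains to find the law of
$$Te_1=(RH)^Ta,\qquad a=A(A^TA)^{-1}e_1 .\tag{1.9}$$
Since $U^TH=0$, the Gaussian matrices $A$ and $RH$ are independent. Given $A$, the vector $Te_1$ is therefore centred Gaussian with covariance $\|a\|^2\operatorname{diag}(t_i)$.

Next, $\|a\|^2=[(A^TA)^{-1}]_{11}$ is the reciprocal of the squared distance from the first column of $A$ to the span of the other $p-1$ columns. The columns are independent standard Gaussian vectors in $\mathbb R^k$, so this squared distance has the law of $\chi^2_n$. Consequently
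$$\|Te_1\|^2\ \overset{\text{law}}{=}\ \frac{\sum_i t_iz_i^2}{\chi^2_n}.$$
This equals 1 with probability zero, and Lemma 2 gives (1.1). □

*Remark.* The ambient dimension $d$ does not appear in (1.1). When $k-p$ is odd, the formula is also elementary. For $n=2h+2$,
$$\Pr[\chi^2_n>q]=e^{-q/2}\sum_{j=0}^h\frac{(q/2)^j}{j!}.$$
For $q=\sum_it_iz_i^2$ and $|x|\le1$,
$$\mathrm E\,e^{-(1-x)q/2}=\cos\theta\prod_i(1-x\sin^2\theta_i)^{-1/2}.$$
So $1-2F_k$ is the sum of the Taylor coefficients of this function up to degree $h$. For example,
$$1-2F_{p+3}=\cos\theta\,\Big(1+\tfrac12\sum_i\sin^2\theta_i\Big).$$

*Proof of part 2.* Since $p+n=k+1$, we can write $\chi^2_n=z_{p+1}^2+\dots+z_{k+1}^2$, where $z$ is standard Gaussian in $\mathbb R^{k+1}$. Adding $z_1^2+\dots+z_p^2$ to both sides turns the event in (1.1) into
$$\sum_{i=1}^p z_i^2\sec^2\theta_i>\|z\|^2.\tag{1.10}$$
As $z/\|z\|$ is uniform on $\mathbb S^k$, this proves (1.2).

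The first $p$ coordinates of a uniform point of $\mathbb S^k$ have density proportional to $(1-\|y\|^2)^{(k-p-1)/2}$ on the unit ball. Let $\mathcal E\subset\mathbb R^p$ be the centred solid ellipsoid with semi-axes $\cos\theta_1,\dots,\cos\theta_p$. Then
$$1-2F_k=\frac{\Gamma(\frac{k+1}2)}{\pi^{p/2}\,\Gamma(\frac n2)}\int_{\mathcal E}(1-\|y\|^2)^{(k-p-1)/2}\,dy.\tag{1.11}$$
For $k=p+1$ the density is constant. The right-hand side is then the fraction of the ball occupied by $\mathcal E$, which is $\prod_i\cos\theta_i=\cos\theta$. □

*Proof of part 3.* Both monotonicity statements, and the bound $F_k\le\frac12$, follow from (1.1). If $\theta_1=0$, then $F_k=0$ and $\kappa=p<k+1$, so (1.3) holds. Assume from now on that $\theta_1>0$.

Write $K=k+1$ and $s=\sec^2\theta_1$. Put $s_i=\sec^2\theta_i$ for $i\le p$, and $s_i=0$ for $p<i\le K$. By (1.10),
$$2F_k=\Pr[Y>0],\qquad Y=\sum_{i=1}^K(s_i-1)z_i^2 .$$
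Set
$$\alpha=\frac{\kappa}{sK},\qquad\beta=\frac1s,\qquad 2\lambda=\frac{\beta-\alpha}{1-\beta}.$$
Both $\alpha$ and $\beta$ lie in $(0,1)$, because $\kappa\le ps<Ks$ and $s>1$.

The affine function $1-2\lambda(x-1)$ equals $(1-\alpha)/(1-\beta)$ at $x=0$ and $\alpha/\beta$ at $x=s$. Hence $g(x)=-\frac12\log(1-2\lambda(x-1))$ is finite and convex on $[0,s]$. Bounding $g$ by its chord, and using $\sum_is_i=\alpha sK$, gives
$$\log\mathrm Ee^{\lambda Y}=\sum_{i=1}^Kg(s_i)\le K\big(\alpha g(s)+(1-\alpha)g(0)\big)=-\frac K2D(\alpha),$$
where
$$D(x)=x\log\frac x\beta+(1-x)\log\frac{1-x}{1-\beta}.$$
We have $D(\beta)=D'(\beta)=0$ and $D''(x)\ge1/x$. Therefore $D(\alpha)\ge(\alpha-\beta)^2/(2\max(\alpha,\beta))$, which gives $\mathrm Ee^{\lambda Y}\le\eta$.

If $K\ge\kappa$, then $\lambda\ge0$, and Markov's inequality gives $\Pr[Y>0]\le\eta$. If $K\le\kappa$, then $\lambda\le0$, and it gives $\Pr[Y\le0]\le\eta$. These are the bounds in (1.3). □

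*Remark.* If $0<\epsilon\le1$ and $|k+1-\kappa|\ge\epsilon\kappa$, then $\eta\le\exp(-\epsilon^2\kappa\cos^2\theta_1/8)$. The transition at $\kappa$ is thus sharp whenever $\kappa/\sec^2\theta_1\to\infty$. For instance, suppose that all the angles are $\pi/4$. The dot product is then $2^{-p/2}$, and $F_k$ falls from nearly $\frac12$ to nearly 0 in a window of order $\sqrt p$ around $k=2p$.

Without any condition on the individual terms, $\kappa$ still gives the correct order of magnitude. By (1.3),
$$F_k>0.03\quad\text{if }k+1\le\kappa/2,\qquad F_k\le\tfrac12e^{-(k+1)\cos^2\theta_1/16}\quad\text{if }k+1\ge2\kappa.\tag{1.12}$$

*Proof of part 4.* We examine how (1.11) changes when two semi-axes $c_1\ge c_2$ of $\mathcal E$ are spread apart. By this we mean that they are replaced by $\tilde c_1,\tilde c_2$, where $1\ge\tilde c_1>c_1$ and $\tilde c_1\tilde c_2=c_1c_2$.

Fix the other $p-2$ coordinates. The sections of the old and new ellipsoids, when they have non-empty interior, are ellipses $E$ and $\tilde E$ of equal area. Their semi-axes are $\mu c_1,\mu c_2$ and $\mu\tilde c_1,\mu\tilde c_2$, for a common $\mu>0$. The radial function of $E$ satisfies
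$$r(\phi)^{-2}=\mu^{-2}\big(c_1^{-2}+(c_2^{-2}-c_1^{-2})\sin^2\phi\big),$$
and that of $\tilde E$ satisfies the corresponding equation.

Thus $r^{-2}$ and $\tilde r^{-2}$ are non-decreasing affine functions of $\sin^2\phi$. Also $\tilde r>r$ when $\sin^2\phi=0$, and $\tilde r<r$ when $\sin^2\phi=1$. So the radial functions agree at exactly one value of $\sin^2\phi$. Let $r_0$ be their common value there. For smaller values of $\sin^2\phi$ we have $\tilde r\ge r\ge r_0$, and for larger values $\tilde r\le r\le r_0$.

It follows that $\tilde E\setminus E$ lies outside the circle of radius $r_0$, while $E\setminus\tilde E$ lies inside it. These two sets have equal area. For $k>p$, the density in (1.11) is a non-increasing function of the radius, so spreading cannot increase the integral and cannot decrease $F_k$. For $k=p$ the density is increasing, and the conclusion is reversed.

Starting from any semi-axes, at most $p-1$ spreading moves $(c_i,c_j)\mapsto(1,c_ic_j)$ lead to $(\cos\theta,1,\dots,1)$. In the other direction, put $\bar c=\cos\bar\theta$. If the semi-axes are not all equal, choose $c_i>\bar c>c_j$ and replace them by $\bar c$ and $c_ic_j/\bar c$. This is the reverse of a spreading move, and at most $p-1$ such steps make all the semi-axes equal. This proves both inequalities, and their reversal for $k=p$.

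Finally, (1.1) gives $F_k(\theta,0,\dots,0)=\Pr[z_1\tan\theta>\chi_n]$. This is the measure of a cap of angular radius $\theta$ in $\mathbb S^n$, namely $f_n(\theta)$. □

*Remark.* For $k=p$ there are bounds independent of $p$:
$$\frac\theta\pi\le F_p\le\frac\theta{\sqrt{2\pi}}.\tag{1.13}$$
The lower bound is part 4. For the upper bound, append $j$ zero angles and increase both $p$ and $k$ by $j$, which leaves (1.1) unchanged. Part 4 and the law of large numbers then give
$$F_p\le\tfrac12\Pr\big[\big((\sec\theta)^{2/(p+j)}-1\big)\chi^2_{p+j}>\chi^2_1\big]\ \xrightarrow[j\to\infty]{}\ \tfrac12\Pr[\chi_1^2<2\log\sec\theta].$$
The limit vanishes at $\theta=0$, and its derivative is $\sin\theta/\sqrt{4\pi\log\sec\theta}$. This is at most $1/\sqrt{2\pi}$, because $2\log\sec\theta\ge\sin^2\theta$.

*Proof of part 5(a).* Let $L$ be the row space of $R$, so that $P=R^TR$ is the orthogonal projection onto $L$. The law of $P$ is invariant under orthogonal conjugation, so the proof of part 1 applies as far as (1.9). Thus $Te_1=H^Tw$, where $w=R^Ta$.

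We have $U^Tw=A^Ta=e_1$. Hence $w=u_1+w'$, with $w'$ orthogonal to $u_1,\dots,u_p$. If an orthogonal map $O$ fixes these $p$ vectors, then replacing $R$ by $RO$ replaces $w$ by $O^Tw$. So $w'$ is spherically symmetric in their orthogonal complement, which has dimension $d-p$.

Since $RR^T=I$, we have $\|w\|^2=[(A^TA)^{-1}]_{11}$. Now $A^TA$ is the Gram matrix of $Pu_1,\dots,Pu_p$. Therefore $1/\|w\|$ is the distance from $Pu_1$ to the span of $Pu_2,\dots,Pu_p$. This distance is the length of the projection of $u_1$ onto
$$L'=L\cap\{u_2,\dots,u_p\}^\perp .$$
By invariance, $L'$ is a uniformly random $n$-dimensional subspace of $\{u_2,\dots,u_p\}^\perp$. The latter space contains $u_1$ and has dimension $n+(d-k)$. Hence
$$\frac1{\|w\|^2}\ \overset{\text{law}}=\ \frac{\chi^2_n}{\chi^2_n+\chi^2_{d-k}},\qquad \|w'\|^2=\|w\|^2-1\ \overset{\text{law}}=\ \frac{\chi^2_{d-k}}{\chi^2_n}.$$

By (1.7), $\|Te_1\|^2=\|H^Tw'\|^2$ has the law of $(\chi^2_{d-k}/\chi^2_n)\sum_it_i\omega_i^2$. This equals 1 with probability zero, and Lemma 2 gives the equality in (1.5).

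Replacing $\chi^2_{d-k}$ by the stochastically larger $\chi^2_{d-p}$ can only increase the probability. Since $\chi_{d-p}\,\omega$ is a standard Gaussian vector, the result of this replacement is (1.1). □

*Proof of part 5(b).* We may assume that $\kappa<k+1$, since otherwise the bound exceeds 1. Put $\tau=\sum_it_i=\kappa-p$, so that $\tau<n$. By (1.7), the determinant in (1.6) has the same sign as
$$\Delta=\det\big((RU)^TR(U+H)\big).$$
We compare the first two moments of $\Delta$ with their Gaussian values.

Let $r_l^T$ be the rows of $R$, and put $Z_l=r_lr_l^T-I$. Expand $\Delta$ by the Cauchy–Binet formula, and then expand the minors. Every resulting term is, up to sign, a product over $p$ distinct indices $l$ of one entry of $U^T(I+Z_l)(U+H)$. Hence $\Delta$ is a linear combination of monomials
$$\prod_{l\in J}(Z_l)_{a_lb_l},\qquad J\subset\{1,\dots,k\},\quad a_l\le b_l,$$
with coefficients that do not depend on the law of $R$.

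The matrices $Z_l$ are independent and centred. For each $l$, the entries on and above the diagonal are uncorrelated. Distinct monomials are therefore orthogonal in $L^2$. The entries above the diagonal have variance 1, and those on the diagonal have variance at most 2, which is the Gaussian value. So $\mathrm E\Delta$ equals its Gaussian value, and $\mathrm E\Delta^2$ is at most its Gaussian value.

The Gaussian moments are computed in the Appendix. They show that $\mathrm E\Delta>0$, and with the Cauchy–Schwarz inequality they give
$$\Pr[\Delta>0]\ge\frac{(\mathrm E\Delta)^2}{\mathrm E\Delta^2}\ge\frac{n(n+1)}{(k+1)(k+2)}\Big(1-\frac\tau{n+2}\Big)\ge\Big(1-\frac\kappa{k+1}\Big)\Big(1-\frac p{k+2}\Big).$$
The last step uses $n(1-\tau/(n+2))\ge n-\tau=k+1-\kappa$. Since $p\le\kappa$, both inequalities in (1.6) follow. ■

### 1.3. Geometric Interpretation

The ellipsoid $\mathcal E$ in (1.11) is the shadow that the unit ball of one subspace casts on the other under orthogonal projection. Place this shadow in the span of the first $p$ coordinates of $\mathbb R^{k+1}$. Part 2 then reads
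$$\mathrm E\operatorname{sgn}\det\big((RU)^TRV\big)=\frac{\text{area of the part of }\mathbb S^k\text{ lying over }\mathcal E}{\text{area of }\mathbb S^k}.$$
The same sphere $\mathbb S^k$ serves for every $p\le k$.

For $p=1$, the shadow is the segment $[-\cos\theta,\cos\theta]$. The rest of the sphere consists of two opposite caps, and half of their total measure is the single cap of [6]. If all $p$ principal angles equal $\theta_1$, the two caps become the tube of radius $\theta_1$ around a great subsphere $\mathbb S^{p-1}$, and
$$F_k=\frac{\int_0^{\theta_1}\sin^{k-p}\phi\,\cos^{p-1}\phi\,d\phi}{2\int_0^{\pi/2}\sin^{k-p}\phi\,\cos^{p-1}\phi\,d\phi}.$$

The case $k=p+1$ is special because of Archimedes' theorem: deleting two coordinates sends the uniform measure on a sphere to the uniform measure on a ball. In this dimension, the sign of the projected dot product is an unbiased estimator of the original dot product.

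For $k=p$, a flip means that $\det(RU)$ and $\det(RV)$ have opposite signs. Thus $F_p$ is the probability that two positively oriented $p$-simplices, one parallel to each subspace, appear with opposite handedness after projection to $\mathbb R^p$.

## 2. Discussion

For vectors, the flip probability $\theta/\pi$ at $k=1$ goes back to Sheppard [12] and is Lemma 3.2 of Goemans and Williamson [9]. Durrant and Kabán [6] proved the formula for all $k$, its interpretation as a cap, and its monotonicity in $k$. These are the $p=1$ cases of parts 1 and 2 and of the first assertion of part 3. Later work on vectors includes sub-Gaussian bounds [11] and another derivation of the exact probability [14]. We know of no earlier formula for subspaces with general principal angles.

The closest result on projected subspaces that we know is due to Jiao, Li and Gu [10]. They show that a Johnson–Lindenstrauss matrix preserves all principal angles to within a factor $1\pm\epsilon$, with high probability, once $k$ is of order $p/\epsilon^2$. Their theorem does not address orientation. Using it to keep $\theta_1$ below $\pi/2$ requires $\epsilon$ of order $\cos\theta_1$, and so $k$ of order $p\sec^2\theta_1$. The critical dimension $\kappa$ is never larger than $p\sec^2\theta_1$, and it can be much smaller. If $\sec^2\theta_1=p$ and the remaining angles are at most $\pi/4$, then $\kappa\le3p$, against $p^2$. Part 5(b) shows that a dimension of order $\kappa$ also suffices, for any fixed flip probability, with the sign and sparse matrices of Achlioptas [1]. His analysis too rests on a comparison with Gaussian moments.

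The ingredients of Lemma 2 have precedents. Equation (1.8) is Kronecker's integral for the degree of a linear map. It is well known from the theory of Euler characteristics of random fields [2] that signed counts are easier to average than unsigned ones. Tribe and Zaboronski [15] study signs of characteristic polynomials of real Gaussian matrices, and use a related cancellation between a sign and the Jacobian of [7]. Armentano, Chinta, Sahi and Shub [3] average signed Jacobians over orthogonal groups to bound Lyapunov exponents. When $k=p$ and the angles are equal, our matrix $T$ is a multiple of a ratio of two square Gaussian matrices. Its eigenvalue process is known [7, 8], which gives another route to that special case.

Theorem 1 has three direct applications.

- **Orientability.** Singer and Wu [13] test whether a sampled manifold is orientable from the signs of $\det(U^TV)$ for neighbouring tangent spaces. Consider $N$ such pairs, each with non-zero determinant. By (1.12) and a union bound, a Gaussian projection preserves all $N$ signs with probability at least $1-\delta$, provided that $k+1\ge\max(2\kappa,\,16\sec^2\theta_1\log(N/\delta))$ for each pair.

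- **Hashing.** For $k=p$, the bit $\operatorname{sgn}\det(RU)$ is a hash of an oriented subspace. By (1.13), for $\theta<\pi/2$ its disagreement probability is within a factor $\sqrt{\pi/2}$ of that of Charikar's hash [5] applied to the $p$-vector. It uses $pd$ random numbers in place of $\binom dp$.

- **Sample covariances.** Let $X,Y\in\mathbb R^p$ be jointly Gaussian, with non-zero canonical correlations $\cos\theta_i$. After centring, $k+1$ independent observations have the scatter matrix of $k$ independent mean-zero observations. So $F_k$ is the probability that the determinant of the sample cross-covariance has the wrong sign. This is a multivariate form of Sheppard's formula.

Two questions remain open. For non-Gaussian independent entries we have proved only the upper bound (1.6), and we do not know whether the sharp transition at $\kappa$ persists. We have also treated one pair of subspaces at a time. The case $k=p$ determines the correlations between the orientations of any two simplices in a projected point set, but it does not determine their full joint law.

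## Appendix

We compute the moments used in part 5(b). Let $R$ be standard Gaussian, let $A$ and $T$ be as in the proof of part 1, and put $W=A^TA$. Then
$$\Delta=\det W\,\det(I+T)=\det W\sum_{J\subset\{1,\dots,p\}}\det T_J,$$
where a subscript $J$ denotes a principal submatrix and an empty determinant is 1.

Given $A$, the rows of $T$ are independent and centred, and row $i$ has covariance $t_iW^{-1}$. If $J\ne J'$, one of $\det T_J$ and $\det T_{J'}$ is linear in a row on which the other does not depend. These minors are therefore conditionally orthogonal. In particular, $\mathrm E[\det(I+T)\mid A]=1$.

A $j\times j$ standard Gaussian matrix has mean squared determinant $j!$. For $|J|=j$, this fact and Jacobi's identity for complementary minors give
$$\mathrm E[(\det T_J)^2\mid A]=j!\,\det\big((W^{-1})_J\big)\prod_{i\in J}t_i=j!\,\frac{\det W_{J^c}}{\det W}\prod_{i\in J}t_i .$$

Apply the Gram–Schmidt process to the columns of $A$, taking those in $J^c$ first. This writes $\det W$ as a product of independent chi-squared variables with $k,k-1,\dots,n$ degrees of freedom, and $\det W_{J^c}$ as the product of the first $p-j$ of them. A chi-squared variable with $\nu$ degrees of freedom has mean $\nu$ and second moment $\nu(\nu+2)$. Hence
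$$\mathrm E\Delta=\prod_{i=1}^p(k-i+1),\qquad \mathrm E[\det W\det W_{J^c}]=\mathrm E\Delta\cdot\prod_{i=1}^{p-j}(k-i+3).$$
Summing over $J$,
$$\frac{\mathrm E\Delta^2}{(\mathrm E\Delta)^2}=\frac{(k+1)(k+2)}{n(n+1)}\sum_{j=0}^p\frac{j!\sum_{|J|=j}\prod_{i\in J}t_i}{(n+2)(n+3)\cdots(n+j+1)},$$
where the denominator is 1 for $j=0$. The numerator of the $j$th term is at most $\tau^j$, and the denominator is at least $(n+2)^j$. For $\tau<n+2$, it follows that
$$\frac{\mathrm E\Delta^2}{(\mathrm E\Delta)^2}\le\frac{(k+1)(k+2)}{n(n+1)}\Big(1-\frac{\tau}{n+2}\Big)^{-1}.$$
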